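# Metric properties of the Hellinger loss for Generative Adversarial Networks and of the Rényi–Jensen–Shannon divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hellinger-type loss recently proposed for Generative Adversarial Networks (GANs) multiplies an expectation over the data by an expectation over the generated sample. We ask whether a generator trained with this loss minimizes a distance. Under the optimal discriminator, the criterion is not a monotone function of the Hellinger distance, or of any other $f$-divergence. We prove that it is nevertheless an explicit increasing function of a metric, which comes from hyperbolic geometry. Changing the exponent in the loss gives the Rényi–Jensen–Shannon divergence, or Augustin information, of every order $\alpha>0$. We show that its square root is a metric if and only if $\alpha\ge(\sqrt5-1)/2$. The same threshold holds for Sibson's information radius. This extends the metric property of the Jensen–Shannon divergence to the largest possible range of Rényi orders.

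**Keywords**: Augustin information, Generative Adversarial Networks, Hellinger distance, Information radius, Minimum distance estimation, Triangle inequality.

## 1 Introduction

A generative model is fitted by making its distribution close to that of the data. In Generative Adversarial Networks (Goodfellow et al., 2014), closeness is defined indirectly, as the best score of a discriminator that separates real from generated observations. For the standard loss, this score is the Jensen–Shannon divergence up to normalization. Endres and Schindelin (2003) and Österreicher and Vajda (2003) proved that the square root of this divergence is a metric. The standard GAN is therefore a minimum distance method, and it has the stability properties described by Donoho and Liu (1988).

The metric property has been extended in several directions. Österreicher and Vajda (2003) proved it for the Arimoto divergences of order $\alpha\ge1/2$, which are the criteria of the $\alpha$-GAN of Kurri et al. (2021). Fuglede (2005) and Hein and Bousquet (2005) embedded these metrics in Hilbert space. Other extensions concern Tsallis entropies (Briët and Harremoës, 2009), quantum states (Virosztek, 2021; Zhang, 2026) and other powers of the divergence (Okamura, 2025). For probability densities, all these divergences are integrals of a function of the two densities. Their triangle inequality can then be checked at each sample point and integrated.

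Recently, Saraceno et al. (2025) introduced Hellinger-type losses that act on pairs formed by one real and one generated observation. Their approximated objective is a product of two expectations, whereas an $f$-GAN objective (Nowozin et al., 2016) is a sum. They study its asymptotics and robustness. Their Hellinger distance, however, compares two outputs of the discriminator, and it is not clear that the game defines any distance between the two *distributions*. Because of the product, a triangle inequality at each sample point no longer answers this question.

In this work, we answer the question for this loss and for every other exponent in its natural family. The value of the game is the Augustin information (Augustin, 1978; Csiszár, 1995), by a variational formula given for finite alphabets by Kamatsuka et al. (2024). We make two contributions.

1. The Hellinger GAN minimizes a metric, obtained as a quotient of hyperbolic distance. We compare it with the Hellinger distance, with sharp constants.
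2. The square root of the Augustin information of two densities is a metric exactly when its order is at least
$$\alpha_0=\frac{\sqrt5-1}{2}=0.618\ldots$$
The same is true of the information radius of Sibson (1969).

Nielsen (2021) discusses such variational generalizations of the Jensen–Shannon divergence. For Sibson's radius with $\alpha>1$, the metric property follows from Österreicher and Vajda (2003) by a concave transformation. We know of no earlier triangle inequality for the square root of the radius with $\alpha<1$, or of the Augustin information with $\alpha\ne1$.

Section 2 defines the losses and computes their values. Section 3 proves the metric properties. Section 4 gives consequences for the Hellinger GAN estimator, and Section 5 concludes. Two calculations are collected in the Appendix.

## 2 Power-type Loss

All densities are taken with respect to a $\sigma$-finite measure $\mu$, and we assume that there are two disjoint sets of positive measure. Let $X\sim p$ be a real observation and $Y\sim q$ an independent generated one. A discriminator is any measurable function $D$ with values in $[0,1]$.

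Saraceno et al. (2025) consider the complete objective $\mathbb E[(D(X)^{1/2}-(1-D(Y))^{1/2})^2]$ and the approximated objective $2\gamma-2$, where
$$\gamma(D;p,q)=\mathbb E\big[D(X)^{1/2}\big]\;\mathbb E\big[(1-D(Y))^{1/2}\big].$$
Over all discriminators, the complete objective has supremum $1$, attained at $D\equiv1$ whatever $p$ and $q$ are. We therefore use the name Hellinger GAN for the game based on $\gamma$.

For $\alpha>0$ with $\alpha\ne1$, put $\beta=1-1/\alpha$ and
$$L_\alpha(D;p,q)=\frac1{2\beta}\ln\mathbb E\Big[\big(4D(X)(1-D(Y))\big)^\beta\Big].$$
Then $L_2=\ln(2\gamma)$, and the limit $\alpha\to1$ is the standard GAN loss up to normalization.

**Definition 2.1.** Let $R_\alpha(p\|s)=\frac1{\alpha-1}\ln\int p^\alpha s^{1-\alpha}d\mu$ be the Rényi divergence, and let $M(a,b)=((a^\alpha+b^\alpha)/2)^{1/\alpha}$. The *Rényi–Jensen–Shannon divergence* (the Augustin information with equal weights) and *Sibson's radius* are
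$$I_\alpha(p,q)=\inf_s\frac{R_\alpha(p\|s)+R_\alpha(q\|s)}2,\qquad S_\alpha(p,q)=\frac1\beta\ln\int M(p,q)\,d\mu,$$
where $s$ ranges over densities. For $\alpha=1$, both are the Jensen–Shannon divergence.

### 2.1 Optimal discriminator

We work with the affinities
$$A_\tau(p,q)=\int M(e^\tau p,e^{-\tau}q)\,d\mu,\qquad A(p,q)=\min_{\tau\in\mathbb R}A_\tau(p,q).$$
The minimum exists because $A_\tau$ is continuous and at least $2^{-1/\alpha}e^{|\tau|}$. For finite alphabets, the first equality below is contained in Theorem 2 of Kamatsuka et al. (2024).

**Proposition 2.1.** *For $\alpha\neq1$, we have $\sup_DL_\alpha(D;p,q)=I_\alpha(p,q)=\beta^{-1}\ln A(p,q)$.*

*Proof.* For a density $s$ and a function $0\le v\le2$, Hölder's inequality gives
$$\beta^{-1}\ln\int v^\beta p\,d\mu\le R_\alpha(p\|s)+\ln\int vs\,d\mu .$$
Apply this to $(p,2D)$ and to $(q,2-2D)$. The two integrals against $s$ have sum $2$, so their product is at most $1$. Hence $\sup_DL_\alpha\le I_\alpha$.

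Let $\tau$ minimize $A_\tau$. Put $a=e^\tau p$, $b=e^{-\tau}q$ and $M=M(a,b)$, and choose
$$D=\frac{a^\alpha}{a^\alpha+b^\alpha},\qquad s=\frac MA.$$
The equation $\partial_\tau A_\tau=0$ reads $\int(2D-1)M\,d\mu=0$, so $\int2DM\,d\mu=A$. Since $2DM=a(2D)^\beta=a^\alpha M^{1-\alpha}$,
$$\beta^{-1}\ln\int(2D)^\beta p\,d\mu=R_\alpha(p\|s)=\frac{\ln A-\tau}\beta .$$
The same holds for $(q,1-D)$ with $-\tau$ in place of $\tau$. Averaging the two identities proves the claim. ∎

In particular, $I_\alpha(p,q)=0$ forces $p=s=q$. Also $S_\alpha(p,q)\ge0$ with equality only for $p=q$, by the strict inequality between power means. Both divergences are symmetric, so only the triangle inequality is in question.

### 2.2 Comparison with divergence-based losses

For $d\in(0,1)$, let $p_\pm=(\frac{1\pm d}2,\frac{1\mp d}2)$ be distributions on two points. Here $A_\tau(p_+,p_-)$ is even and convex in $\tau$, so $A=A_0$ for this pair.

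**Remark 2.1.** On three or more points, $I_2$ is not a strictly increasing function of an $f$-divergence. For the pair $(1,0)$, $(\frac12,\frac12)$, we have $\partial_\tau A_\tau\ne0$ at $\tau=0$, so $A<A_0$. Choose $d$ so that $A(p_+,p_-)=\sqrt{1+d^2}$ equals this value of $A$. Now multiply all four distributions by $\varepsilon$ and put mass $1-\varepsilon$ at a third point. Every $f$-divergence is multiplied by $\varepsilon$, so ties are preserved. However, the affinity becomes
$$\min_\tau\big\{(1-\varepsilon)\sqrt{\cosh2\tau}+\varepsilon A_\tau\big\}=1+\varepsilon(A_0-1)+O(\varepsilon^2),$$
which differs between the two pairs.

## 3 Metric Properties

In this section we treat in turn the ranges $\alpha>1$, $\alpha_0\le\alpha<1$ and $\alpha<\alpha_0$. Throughout,
$$r=1/\alpha,\qquad C=2^\beta,\qquad B=1-C.$$

We first need a form of the Hilbert embedding of power means (Fuglede, 2005; Hein and Bousquet, 2005). Let $\alpha>1/2$, $\alpha\neq1$, and let $\mathcal H$ be the real $L^2$ space on $(0,\infty)$ of the positive measure
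$$\frac{r(r-1)}{(2^r-2)\Gamma(2-r)}\,s^{-1-r}ds .$$
For $x\ge0$, let $\varphi(x)\in\mathcal H$ be the function $s\mapsto1-e^{-sx}$. Then
$$\langle\varphi(x),\varphi(y)\rangle=\frac{(x+y)^r-x^r-y^r}{2^r-2},\tag{1}$$
because both sides vanish on the axes and have the same mixed derivative. In particular $\|\varphi(x)\|^2=x^r$. Thus, for a density $p$,
$$\mathbf x(p,\tau)=e^{-\tau}\varphi\big((e^{2\tau}p)^\alpha\big)$$
is a unit vector of $L^2(\mu;\mathcal H)$. Equation (1) says that $M(a,b)=C\frac{a+b}2+B\langle\varphi(a^\alpha),\varphi(b^\alpha)\rangle$. By homogeneity,
$$A_{\tau-\tau'}(p,q)=C\cosh(\tau-\tau')+B\,\langle\mathbf x(p,\tau),\mathbf x(q,\tau')\rangle.\tag{2}$$

### 3.1 Orders larger than one

**Proposition 3.1.** *If $\alpha>1$, then $\rho_\alpha=\operatorname{arcosh}A$ is a metric, and so are $\sqrt{I_\alpha}$ and $\sqrt{S_\alpha}$.*

*Proof.* Here $B<0$. Give $\mathbb R^2\times L^2(\mu;\mathcal H)$ the Lorentz product $ss'-tt'-\langle\mathbf v,\mathbf v'\rangle$, and map $(p,\tau)$ to
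$$\big(\sqrt C\cosh\tau,\ \sqrt C\sinh\tau,\ \sqrt{C-1}\;\mathbf x(p,\tau)\big).$$
These points lie on the upper sheet of the unit hyperboloid. By (2), the hyperbolic distance between the images of $(p,\tau)$ and $(q,\tau')$ is $\operatorname{arcosh}A_{\tau-\tau'}(p,q)$.

Given densities $p_0,p_1,p_2$, take $\tau_0=0$ and let $\tau_i$ minimize $A_\tau(p_i,p_0)$ for $i=1,2$. The hyperbolic triangle inequality gives
$$\rho_\alpha(p_1,p_2)\le\operatorname{arcosh}A_{\tau_1-\tau_2}(p_1,p_2)\le\rho_\alpha(p_1,p_0)+\rho_\alpha(p_2,p_0).$$

The function $t^{-2}\ln\cosh t=\int_0^1t^{-1}\tanh(st)\,ds$ is decreasing for $t>0$. Hence the increasing function $\sqrt{\ln\cosh t}$ is subadditive, and $\sqrt{I_\alpha}=\sqrt{\beta^{-1}\ln\cosh\rho_\alpha}$ is a metric. For $S_\alpha$, take $\tau_1=\tau_2=0$. ∎

### 3.2 Orders between $\alpha_0$ and one

Now $B>0$, and the desired inequality is
$$A(p_1,p_2)\ge e^{-(f_1+f_2)^2}\qquad\text{when}\quad A(p_i,p_0)=e^{-f_i^2}.$$
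It compares $A$ with the Gaussian kernel on a line. Representation (2) alone will suffice when $B\le1/3$, that is, for $\alpha\ge\ln2/\ln3=0.630\ldots$ To reach $\alpha_0$, we also need a sharp bound on how the curve $\varphi$ bends. Put
$$c^2=1-\frac B{1-\alpha},\qquad \eta=\frac{B(1-\alpha+2\alpha^2)}{1-\alpha}-1,\qquad\eta_0=3B-1.$$
The golden ratio enters through the equivalence
$$\eta\ge\eta_0\iff\alpha^2+\alpha\ge1\iff\alpha\ge\alpha_0.\tag{3}$$

**Lemma 3.1.** *Let $1/2<\alpha<1$. Then $0<c^2<1$ and $\eta>0$. For each $y\ge0$ there are an orthogonal projection $\Pi$ of $\mathcal H$ and a vector $\xi=\Pi\xi$ orthogonal to $\varphi(y)$, both measurable in $y$, with*
$$\|\Pi\varphi(y)\|^2=c^2y^r,\qquad\|\xi\|^2=4y^r/\eta .$$
*Moreover, any two chords $d=\varphi(x)-\varphi(y)$ and $d'=\varphi(x')-\varphi(y)$ satisfy*

*(i) $\langle\Pi d,\Pi d'\rangle\ge0$;*

*(ii) $\|d\|^2\le\langle d,\xi\rangle+c^{-2}\|\Pi d\|^2$.*

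*Proof.* For $y=0$, take $\Pi$ to be the identity and $\xi=0$. For $y>0$, the unitary map $Uf(s)=y^{-r/2}f(ys)$ satisfies $\varphi(xy)=y^{r/2}U\varphi(x)$. It is therefore enough to consider $y=1$.

Let $\Pi$ be the projection onto the orthogonal complement of $\varphi'(1)$. Appendix A.1 verifies the claims about $c$ and $\eta$. It also constructs $\xi$ in the span of $\varphi(1),\varphi'(1),\varphi''(1)$, with the stated norm and orthogonality, such that
$$\|d\|^2-\langle d,\xi\rangle=O((x-1)^4)\qquad(x\to1).\tag{4}$$

*Part (i).* By (1), $\langle\Pi\varphi'(u),\Pi\varphi'(v)\rangle$ is a positive multiple of
$$(u+v)^{r-2}-\Big(u+v+\tfrac12(u-1)(v-1)\Big)^{r-2}.$$
Since $r<2$, this has the sign of $(u-1)(v-1)$. Integrating $u$ from $1$ to $x$ and $v$ from $1$ to $x'$ gives (i).

*Part (ii).* We must show that
$$H(x)=\|\Pi d\|^2-c^2\big(\|d\|^2-\langle d,\xi\rangle\big)\ge0 .$$
We have $\|\Pi d\|^2=\|d\|^2-\langle d,\varphi'(1)\rangle^2/\|\varphi'(1)\|^2$. Write $z=1+x$. By (1) and its first two derivatives in $y$,
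$$H=\lambda(z-1)^r+\sum_{\nu\in\mathcal N}\lambda_\nu z^\nu,\qquad\mathcal N=\{r,\ 2r-2,\ r-1,\ 0,\ r-2\},$$
for some constants $\lambda$ and $\lambda_\nu$. We know three facts about $H$:

- $H(0)=c^2-c^2=0$;
- $H$ vanishes to order at least four at $x=1$, by (4) and $\Pi d=O((x-1)^2)$;
- $H(x)\sim(1-c^2)x^r>0$ as $x\to\infty$, because $2r-2<r$.

Suppose that $H$ takes a negative value. It then changes sign at some $x>0$, so it has at least six zeros in $z\ge1$, counted with multiplicity and with $z=1$ counted once.

We use Laguerre's argument for Descartes' rule of signs. By Rolle's theorem applied to $z^{-\nu}H$, the operator $z\partial_z-\nu$ lowers the number of zeros by at most one. If $\lambda=0$, this shows that the nonzero combination $H$ of five powers has at most four zeros, a contradiction. If $\lambda\ne0$, it shows that
$$\prod_{\nu\in\mathcal N}(z\partial_z-\nu)\,H=\lambda\sum_{j\ge3}(-1)^j\binom rj\prod_{\nu\in\mathcal N}(r-j-\nu)\;z^{r-j}$$
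has a zero in $z>1$. But $1<r<2$, so $(-1)^j\binom rj>0$ and $r-j-\nu<0$ in every term. All terms have the same sign, which is again a contradiction. ∎

Fix weights $0<a_1\le a_2$ with $a_1+a_2=1$, and define
$$\Psi(\delta)=2\delta-3\delta^2+\frac{2\delta^3}{3a_1}.$$
The next two lemmas place this polynomial between our affinity and the Gaussian kernel.

**Lemma 3.2.** *Let $\alpha_0\le\alpha<1$ and $a_1\sinh\tau_1+a_2\sinh\tau_2=0$. For densities $p_0,p_1,p_2$, put $\delta=1-a_1A_{\tau_1}(p_1,p_0)-a_2A_{\tau_2}(p_2,p_0)$. Then*
$$2a_1a_2\big(1-A_{\tau_1-\tau_2}(p_1,p_2)\big)\le\Psi(\max\{\delta,0\}).$$

*Proof.* The proof has three steps. All sums run over $i=1,2$.

*Step 1: an identity.* Let $\mathbf x_0=\mathbf x(p_0,0)$ and $\mathbf x_i=\mathbf x(p_i,\tau_i)$, and put
$$u=\sum a_i\cosh\tau_i-1\ge0,\qquad J=\sum a_i\big(\cosh\tau_i-\langle\mathbf x_i,\mathbf x_0\rangle\big).$$
By (2), $\delta=BJ-u$. Also $\sum a_i\mathbf x_i=(1+u-J)\mathbf x_0+\mathbf E$ with $\mathbf E\perp\mathbf x_0$. Using (2) and the condition on the $\tau_i$,
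$$a_1^2+a_2^2+2a_1a_2A_{\tau_1-\tau_2}(p_1,p_2)=C(1+u)^2+B(1+u-J)^2+B\|\mathbf E\|^2 .$$
Since $B(J-u)=\delta+Cu$, this rearranges to
$$2a_1a_2\big(1-A_{\tau_1-\tau_2}(p_1,p_2)\big)=2\delta-W,\qquad W=Cu^2+\frac{(\delta+Cu)^2}B+B\|\mathbf E\|^2 .$$
As $W\ge0$, the case $\delta\le0$ follows.

Let $\delta>0$, and put $v=u/\delta$, $\Lambda=\delta/a_1$ and $\mathbf e=\mathbf E/J$. We need $W/\delta^2\ge3-\frac23\Lambda$. Since $BJ=\delta(1+v)$, we have $BW/\delta^2\ge1+2Cv+\|\mathbf e\|^2$. It thus suffices to prove
$$2Cv+\tfrac23B\Lambda+\|\mathbf e\|^2\ge\eta_0.\tag{5}$$
We may assume
$$2Cv+\tfrac23B\Lambda<\eta_0,\tag{6}$$
and in particular $\eta_0>0$.

*Step 2: a lower bound on $\|\mathbf e\|$.* Apply Lemma 3.1 at each sample point, with $y=p_0^\alpha$. This gives a projection $\Pi$ of $L^2(\mu;\mathcal H)$ with $\|\Pi\mathbf x_0\|=c$, and a vector $\xi$ of norm $2/\sqrt\eta$ orthogonal to both $\mathbf x_0$ and $\Pi\mathbf x_0$.

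Put $\mathbf d_i=e^{\tau_i}\mathbf x_i-\mathbf x_0$ and $b_i=a_ie^{-\tau_i}$. At each sample point, $\mathbf d_i$ is a chord as in Lemma 3.1. Since $\sum b_i=1+u$,
$$\sum b_i\mathbf d_i=J(\mathbf e-\mathbf x_0),\qquad\sum b_i\|\mathbf d_i\|^2=2J .$$
Integrating part (i) gives $\sum b_i^2\|\Pi\mathbf d_i\|^2\le J^2\|\Pi(\mathbf e-\mathbf x_0)\|^2$. With $\chi=J/\min(b_1,b_2)$, part (ii) then gives
$$2\le\langle\mathbf e,\xi\rangle+\chi c^{-2}\|\Pi(\mathbf e-\mathbf x_0)\|^2 .\tag{7}$$

Let $z$ and $w$ be the coordinates of $\mathbf e$ along the orthonormal vectors $\xi/\|\xi\|$ and $\Pi\mathbf x_0/c$. By (3),
$$\langle\mathbf e,\xi\rangle=\frac{2z}{\sqrt\eta}\le1+\frac{z^2}{\eta_0},\qquad\text{and}\qquad\|\Pi(\mathbf e-\mathbf x_0)\|^2\le\|\mathbf e\|^2-2cw+c^2 .$$
Put $\kappa=\eta_0\chi/c^2$, and note that $-2\eta_0\chi w/c\le w^2+\kappa\eta_0\chi$. Multiplying (7) by $\eta_0$, we obtain
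$$\eta_0\le z^2+w^2+\kappa\|\mathbf e\|^2+(1+\kappa)\eta_0\chi\le(1+\kappa)\big(\|\mathbf e\|^2+\eta_0\chi\big).$$
Since $1/(1+\kappa)\ge1-\kappa$,
$$\|\mathbf e\|^2\ge\eta_0-\eta_0\big(1+\eta_0/c^2\big)\chi.\tag{8}$$

*Step 3: the constants.* We have $1/3<B\le1-2^{-\alpha_0}=0.34844\ldots$ Hence
$$\eta_0\le0.046,\qquad C\ge0.65,\qquad BC\ge\frac29,\qquad\frac{\eta_0}{B^2}=\frac{9\eta_0}{(1+\eta_0)^2}\le0.38 .$$
With $t=-\beta\le\alpha_0$, we have $1-c^2=(1+t)(1-2^{-t})/t$. The logarithmic derivative of this function is at least $\frac1{1+t}-\frac{\ln2}2>0$. So $c^2$ is smallest at $\alpha_0$, where it equals $0.0877\ldots$ Thus $1+\eta_0/c^2\le1.53$.

By (6), $v\le0.036$. By (6) and the arithmetic–geometric mean inequality,
$$v\Lambda\le\frac{3\eta_0^2}{16BC}\le0.0018 .$$
Since $\tau_i^2/2\le\cosh\tau_i-1\le u/a_1=v\Lambda$, we get $|\tau_i|\le0.06$. Therefore
$$\chi\le e^{0.06}(1+v)\Lambda/B\le1.11\,\Lambda/B .$$
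Finally $0.38\cdot1.53\cdot1.11<2/3$, so (8) yields $\|\mathbf e\|^2\ge\eta_0-\frac23B\Lambda$. This proves (5). ∎

**Lemma 3.3.** *Let $0<f_2\le f_1\le1/\sqrt2$ and $g_i=e^{-f_i^2}$. Choose weights with $a_1+a_2=1$ and $a_1f_1g_1=a_2f_2g_2$, and put $\delta_*=1-a_1g_1-a_2g_2$. Then $a_1\le a_2$ and*
$$\Psi(\delta_*)\le2a_1a_2\big(1-e^{-(f_1+f_2)^2}\big).$$

*Proof.* The function $fe^{-f^2}$ increases on $[0,1/\sqrt2]$, so $a_1\le a_2$.

Put $f_3=f_1+f_2$ and $w=a_1f_1g_1f_3$. Let $Z$ equal $f_1$ with probability $f_1/f_3$ and $-f_2$ with probability $f_2/f_3$. Write $h_j=\mathbb EZ^j$, and define
$$V=\mathbb E\frac{e^{Z^2}-1}{Z^2}=\sum_{j\ge0}\frac{h_{2j}}{(j+1)!},\qquad T=\sum_{j\ge0}\frac{2^{j+2}h_j^2}{(j+2)!}.$$
Then $\delta_*=wV$. Expanding the exponentials,
$$a_1^2+a_2^2+2a_1a_2e^{-f_3^2}=\sum_{n\ge0}\frac{2^n}{n!}\big(a_1g_1f_1^n+a_2g_2(-f_2)^n\big)^2=(1-\delta_*)^2+w^2T,$$
because the term $n=1$ vanishes. Hence
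$$2a_1a_2(1-e^{-f_3^2})=2\delta_*-\delta_*^2(1+T/V^2).$$
With $\Lambda=\delta_*/a_1$, it remains to show that $T/V^2\le2-\frac23\Lambda$.

Write $V^2=\sum_jV_j$. By the Cauchy–Schwarz inequality,
$$V_j=\sum_{k+l=j}\frac{h_{2k}h_{2l}}{(k+1)!\,(l+1)!}\ge\frac{2^{j+2}-2}{(j+2)!}\,h_j^2 .$$
Put $z=f_1f_2=h_2-h_1^2$. The term $j=0$ of $T$ is $2$, and the term $j=1$ is $\frac43(V_1-z)$. Each later term is at most $\frac43V_j$. Since $V_0=1$,
$$\frac T{V^2}\le\frac43+\frac23\cdot\frac{1-2z}{V^2}.\tag{9}$$

Put $v=f_2^2$, so that $z,v\le1/2$. Jensen's inequality gives $V\ge\mathbb Ee^{Z^2/2}\ge e^{h_2/2}$, and $h_2=f_1^2-z+v$. We also have $(1-2z)e^z\le(1-z)^2e^z\le1-z$, and
$$(1-z)e^{-v}+z\frac{e^v-1}v\le\frac12\Big(e^{-v}+\frac{e^v-1}v\Big)\le1-\frac v4+\frac{v^2}2\le1 .$$
Therefore
$$\frac{1-2z}{V^2}\le g_1(1-z)e^{-v}\le g_1\Big(1-z\frac{e^v-1}v\Big)=1-\Lambda .$$
Substituting in (9) completes the proof. ∎

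**Proposition 3.2.** *If $\alpha_0\le\alpha<1$, then $\sqrt{I_\alpha}$ and $\sqrt{S_\alpha}$ are metrics.*

*Proof.* Let $p_0,p_1,p_2$ be distinct densities. Write $A(p_i,p_0)=e^{-f_i^2}$, labelled so that $0<f_2\le f_1$. The kernel (1) is nonnegative, so (2) gives $A\ge C$. Hence $f_1^2\le\alpha_0\ln2<1/2$. Take the weights and $\delta_*$ from Lemma 3.3, and note that $\delta_*\le B<1/2$.

Fix $\tau\in\mathbb R$. By the intermediate value theorem, there are $\tau_1,\tau_2$ with $\tau_1-\tau_2=\tau$ and $a_1\sinh\tau_1+a_2\sinh\tau_2=0$. Since $A_{\tau_i}\ge A$, the number $\delta$ of Lemma 3.2 is at most $\delta_*$. Moreover $\Psi'(\delta)\ge2(1-\delta)(1-2\delta)\ge0$ on $[0,1/2]$. Lemmas 3.2 and 3.3 now give
$$2a_1a_2\big(1-A_\tau(p_1,p_2)\big)\le\Psi(\delta_*)\le2a_1a_2\big(1-e^{-(f_1+f_2)^2}\big).$$
As $\tau$ is arbitrary, $A(p_1,p_2)\ge e^{-(f_1+f_2)^2}$. This is the triangle inequality for $\sqrt{I_\alpha}$. For $\sqrt{S_\alpha}$, define $f_i$ from $A_0$ and take $\tau_1=\tau_2=0$. ∎

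### 3.3 Sharpness of the threshold

**Proposition 3.3.** *If $0<\alpha<\alpha_0$, then neither $\sqrt{I_\alpha}$ nor $\sqrt{S_\alpha}$ is a metric.*

*Proof.* It is enough to work on two points, which may be replaced by two disjoint sets of finite positive measure. Take $p_\pm$ from Section 2.2 and $p_0=(\frac12,\frac12)$. Appendix A.2 shows that, as $d\to0$,
$$I_\alpha(p_+,p_-)-4I_\alpha(p_+,p_0)=\frac{\alpha(1-\alpha-\alpha^2)}{16}\,d^4+O(d^6),\tag{10}$$
and likewise for $S_\alpha$. For small $d$ this is positive. Since $I_\alpha(p_+,p_0)=I_\alpha(p_-,p_0)$, the triangle inequality fails, and the same argument applies to $S_\alpha$. ∎

We can now state the main result.

**Theorem 3.1.** *For $\alpha\in(0,\infty)$, the following statements are equivalent:*

*(a) $\sqrt{I_\alpha}=\sqrt{\sup_DL_\alpha}$ is a metric on the set of densities;*

*(b) $\sqrt{S_\alpha}$ is a metric on the set of densities;*

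*(c) $\alpha\ge(\sqrt5-1)/2$.*

*Proof.* For $\alpha=1$, statements (a) and (b) are the theorem of Endres and Schindelin (2003) and Österreicher and Vajda (2003). Propositions 3.1–3.3 cover all other orders. ∎

**Remark 3.1.** Unlike the Jensen–Shannon metric, the metrics with $\alpha_0\le\alpha<1$ do not embed isometrically in Hilbert space. Consider the uniform distributions on $\{1,3\}$, $\{1,4\}$, $\{2,4\}$ and $\{2,3\}$. Cyclically adjacent ones have $A=A_0=(1+C)/2$, and opposite ones have $A=A_0=C$. In Hilbert space, the squared diagonals of a quadrilateral sum to at most the sum of its squared sides. This would give $(1+C)^2\le4C$, which is false.

## 4 Minimum Distance Estimation

We return to the Hellinger GAN. By Propositions 2.1 and 3.1 with $\alpha=2$, the generator minimizes the metric
$$\rho(p,q)=\operatorname{arcosh}\sqrt{2\sup_D\gamma(D;p,q)} .$$
Let $d_{HD}(p,q)=\int(\sqrt p-\sqrt q)^2d\mu$ be the squared Hellinger distance.

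**Proposition 4.1.** *For all densities $p$ and $q$,*
$$\frac{\sqrt2-1}2\,d_{HD}(p,q)\le\cosh\rho(p,q)-1\le\frac12\,d_{HD}(p,q),$$
*and both constants are best possible. In particular, $\rho^2\le d_{HD}$.*

*Proof.* By the Cauchy–Schwarz inequality in $\mathcal H$, the inner product in (2) is at most $\int\sqrt{pq}\,d\mu=1-d_{HD}/2$. This gives the lower bound, with equality for disjoint supports.

Since $M(a,b)^2+ab=(a+b)^2/2$, we have $M(a,b)+\sqrt{ab}\le a+b$. Hence $A\le A_0\le1+d_{HD}/2$. For the pair $p_\pm$, we have $A-1=\sqrt{1+d^2}-1$ and $d_{HD}/2=1-\sqrt{1-d^2}$, whose ratio tends to one as $d\to0$. ∎

The argument of Donoho and Liu (1988) now applies. Let $\{q_\theta\}$ be any family of densities, and let $p_*$ be the density of the data. Let $h_n$ be any density estimate, such as the kernel estimator used by Saraceno et al. (2025).

**Corollary 4.1.** *If $\theta_n$ minimizes $\sup_D\gamma(D;h_n,q_\theta)$, then*
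$$\rho(q_{\theta_n},p_*)\le\inf_\theta\rho(q_\theta,p_*)+2\sqrt{d_{HD}(h_n,p_*)} .$$

*Proof.* For every $\theta$,
$$\rho(q_{\theta_n},p_*)\le\rho(q_{\theta_n},h_n)+\rho(h_n,p_*)\le\rho(q_\theta,h_n)+\rho(h_n,p_*)\le\rho(q_\theta,p_*)+2\rho(h_n,p_*).$$
Now apply Proposition 4.1. ∎

The bound needs no compactness, smoothness or identifiability, and the model may be misspecified. The approximation error appears with constant one, which the comparison in Proposition 4.1 alone would not give.

The corollary also bounds the effect of contamination. Take $p_*=q_{\theta_0}$, and replace $h_n$ by $p_\varepsilon=(1-\varepsilon)q_{\theta_0}+\varepsilon h$. Since $d_{HD}(p_\varepsilon,q_{\theta_0})\le2\varepsilon$, every minimizer $\theta_\varepsilon$ satisfies $\rho(q_{\theta_\varepsilon},q_{\theta_0})\le2\sqrt{2\varepsilon}$, whatever the contaminating density $h$.

## 5 Conclusion

With an unrestricted discriminator, the Hellinger GAN is a minimum distance method, although its criterion is not a monotone function of any $f$-divergence. Its loss is the member of order two in a family whose values are the Rényi–Jensen–Shannon divergences. These divergences, and Sibson's radii, are squared metrics exactly for $\alpha\ge(\sqrt5-1)/2$. Below this order, the triangle inequality already fails for three nearly fair coins.

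Our results do not cover restricted classes of discriminators, such as a fixed neural network. We also leave open whether $\sqrt{I_\alpha}$ embeds isometrically in Hilbert space for $\alpha>1$.

## Appendix A

In both calculations we use
$$m(t)=\cosh(\alpha t)^{1/\alpha}=1+\frac\alpha2t^2+\frac{3\alpha^2-2\alpha^3}{24}t^4+O(t^6),$$
which satisfies $M(a,b)=\sqrt{ab}\;m(\frac12\ln\frac ab)$.

### A.1 Derivatives of the embedding

This calculation is used in Lemma 3.1. Put $\psi(t)=e^{-t}\varphi(e^{2\alpha t})$. By (1),
$$\langle\psi(t),\psi(t')\rangle=k(t-t'),\qquad k(t)=\frac{m(t)-C\cosh t}B .$$
Since $k$ is even, $\psi'(0)$ is orthogonal to $\psi(0)$ and to $\psi''(0)$. Let $k_2=\|\psi'(0)\|^2=-k''(0)$ and $k_4=\|\psi''(0)\|^2=k^{(4)}(0)$. Then
$$\sigma^2:=1+k_2=\frac{1-\alpha}B,\qquad1+2k_2+k_4=\frac{(1-\alpha)(1-\alpha+2\alpha^2)}B=(1+\eta)\sigma^4 .$$

The tangent vector $2\alpha\varphi'(1)=\psi(0)+\psi'(0)$ has squared norm $\sigma^2$, and its inner product with $\varphi(1)$ is $1$. Hence $\|\Pi\varphi(1)\|^2=1-\sigma^{-2}=c^2<1$.

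The vector $\zeta=\psi''(0)+k_2\psi(0)$ is orthogonal to $\varphi(1)$ and $\varphi'(1)$, and $\|\zeta\|^2=k_4-k_2^2=\eta\sigma^4$. The functions $1-e^{-s}$, $se^{-s}$ and $s^2e^{-s}$ are linearly independent, so $c^2>0$ and $\eta>0$.

Set $\xi=2\zeta/(\eta\sigma^2)$, so that $\|\xi\|^2=4/\eta$. For $x=e^{2\alpha t}$ and $d=\varphi(x)-\varphi(1)$,
$$\|d\|^2=2e^t\big(\cosh t-k(t)\big),\qquad\langle d,\xi\rangle=\frac{2e^t\big(k''(t)+k_2k(t)\big)}{\eta\sigma^2}.$$
Both expressions equal $e^t(\sigma^2t^2+O(t^4))$, which proves (4).

### A.2 Expansions of fourth order

This calculation is used in Proposition 3.3. With $K=(3+\alpha-2\alpha^2)/12$,
$$A_0(p_+,p_-)=M(1+d,1-d)=1-\frac{(1-\alpha)d^2}2\,(1+Kd^2)+O(d^6).$$
Putting $v_\pm=d/(2\pm d)$ and using homogeneity,
$$A_0(p_+,p_0)=\frac12\sum_\pm\Big(1\pm\frac d2\Big)M(1+v_\pm,1-v_\pm)=1-\frac{(1-\alpha)d^2}8\Big(1+\frac{1+K}4d^2\Big)+O(d^6).$$
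Taking logarithms,
$$S_\alpha(p_+,p_-)=\frac{\alpha d^2}2\Big[1+\Big(K+\frac{1-\alpha}4\Big)d^2\Big]+O(d^6),$$
$$4S_\alpha(p_+,p_0)=\frac{\alpha d^2}2\Big[1+\Big(\frac{1+K}4+\frac{1-\alpha}{16}\Big)d^2\Big]+O(d^6).$$
Their difference is the right-hand side of (10).

It remains to pass from $S_\alpha$ to $I_\alpha$. For $(p_+,p_-)$ they coincide, by Section 2.2. For the other pair, put $t_\pm=\frac12\ln(1\pm d)$, so that
$$A_\tau(p_+,p_0)=\frac12\sum_\pm e^{t_\pm}m(\tau+t_\pm).$$
Since $e^tm'(t)=\frac\alpha2(e^{2t}-1)+O(t^3)$, the derivative at $\tau=0$ is $O(d^3)$. Since $m''(t)=m(t)(\alpha+(1-\alpha)\tanh^2\alpha t)\ge\alpha$, the second derivative is at least $\alpha/2$ for all $\tau$. Thus $A=A_0+O(d^6)$, and (10) follows.
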